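# OPERATORS OBEYING THE FUZZY CHAIN RULE FOR FRÉCHET SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Fabian-Ioffe15], a fuzzy chain rule was proved for the composition of a Lipschitz function on an Asplund space with a bounded linear operator, and the need for the Lipschitz assumption was left undecided. We determine the operators for which this assumption can be relaxed. Let $A:X\to Y$ be a non-surjective operator between Banach spaces. The rule holds for all locally Lipschitz functions if and only if $Y$ is Asplund, and for all continuous functions if and only if, in addition, $A$ is compact. It holds for all convex lower semicontinuous functions if and only if $X/\ker A$ is reflexive, and for all lower semicontinuous functions if and only if all three conditions are met. For Asplund $Y$ and continuous functions that are locally Lipschitz off the reference point, it fails exactly when the range of $A$ is closed and infinite-dimensional. We also describe all finite systems of operators obeying the corresponding rule for sums of compositions with arbitrary, or arbitrary convex, lower semicontinuous functions.

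*Key words and phrases.* Fréchet subdifferential, fuzzy calculus, Asplund space, compact operator, reflexivity.

## 1. Prologue

A fuzzy chain rule says that a Fréchet subgradient of $f\circ A$ is close in norm to $A^*y^*$, where $y^*$ is a Fréchet subgradient of $f$ at a nearby point. By [Fabian-Ioffe15, Theorem 4.6], this is so whenever $f$ is a Lipschitz function on an Asplund space, whatever the operator $A$ and its domain may be. The authors comment that they do not know whether the Lipschitz assumption is essential. We ask instead: *for which operators is it inessential?*

Let us first see what can go wrong. Take $X:=\ell_2$, with canonical basis $(e_n)$, $Y:=\ell_2\times\mathbb R$, and $Ax:=(x,0)$. Put
$$f(x,0):=0,\qquad f(x,1/n):=\langle e_n,x\rangle\quad(n\in\mathbb N),$$
and $f:=+\infty$ elsewhere. Since $e_n\to0$ weakly, $f$ is lower semicontinuous. Clearly $f\circ A=0$. Every Fréchet subgradient $y^*$ of $f$ at $(x,1/n)$ satisfies $A^*y^*=e_n$. At $(x,0)$ there is no subgradient, as we see by testing with the points $(x-te_n,1/n)$, for small $t>0$ and $n\to\infty$. So the rule fails. The example used room outside the range of $A$, and the non-compactness of $A$. It will turn out that these two features always suffice.

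Throughout, spaces are real Banach spaces, operators are bounded and linear, and *functions are proper and lower semicontinuous*, with values in $(-\infty,+\infty]$. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, and $\iota_C$ for the indicator function of $C$. If $f(y)<+\infty$, then $\partial_Ff(y)$ consists of all $y^*$ such that $f(y+h)\ge f(y)+\langle y^*,h\rangle-o(\|h\|)$. Otherwise it is empty. We admit several operators at once, as in [Fabian-Ioffe15, Theorem 4.4].

**Definition 1.1.** Operators $A_i:X\to Y_i$, $i=1,\dots,m$, *obey the rule* for functions $f_i$ on $Y_i$ at $\bar x\in X$ if for every $x^*\in\partial_F\big(\sum f_i\circ A_i\big)(\bar x)$ and every $\varepsilon>0$ there are $y_i\in Y_i$ and $y_i^*\in\partial_Ff_i(y_i)$ such that
$$\|y_i-A_i\bar x\|<\varepsilon,\qquad |f_i(y_i)-f_i(A_i\bar x)|<\varepsilon,\qquad \Big\|\sum A_i^*y_i^*-x^*\Big\|<\varepsilon .$$
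They obey the rule for a class of functions if this holds for all $f_i$ in the class and all $\bar x$.

Our counterexamples remain valid if the middle inequality is dropped.

Much is known about sufficient conditions. Surjective operators obey an exact rule [Mordukhovich06]. Uniform continuity and compactness are the standard ways to "decouple" a sum; see [Borwein-Zhu05], [Lassonde19] and [Fabian-Kruger-Mehlitz24]. Convex functions on reflexive spaces need no qualification condition; see [Thibault97] and [Fitzpatrick-Simons01]. In the other direction, [Vanderwerff-Zhu98] shows that the fuzzy sum rule fails for lower semicontinuous functions in every infinite-dimensional space, and deduces that chain rules need extra assumptions too. Thus some operators do violate the rule. We know of no earlier description of the operators that obey it.

Section 4 gives such a description. Its sufficiency half is mostly of the known type just mentioned. The main novelty is that the conditions are necessary for *each individual* operator or system. We also find one unexpected positive case: an isolated non-Lipschitz point of a continuous function on an Asplund space is harmless when the range of $A$ is *not* closed.

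Besides textbook operator theory and Ekeland's principle, we use the following facts.

**Proposition 1.2.** *(a) Let $Y$ be Asplund or $f$ convex. Let $g$ be convex and Lipschitz on $Y$, and let $f+g$ have a finite local minimum at $y_0$. Then for every $\sigma>0$ there are $y,y'$ within $\sigma$ of $y_0$, $y^*\in\partial_Ff(y)$ and $v^*\in\partial g(y')$ such that $|f(y)-f(y_0)|<\sigma$ and $\|y^*+v^*\|<\sigma$.*

*(b) If $Y$ is Asplund, then $B_{Y^*}$ is weak\* sequentially compact.*

*(c) If $Y$ is not Asplund, then it has an equivalent norm which is nowhere Fréchet differentiable.*

For (a) see [Fabian89] or [Mordukhovich06, Theorem 2.33]; the convex case is the Moreau–Rockafellar theorem. For (b) see [Diestel84, Chapter XIII], and for (c) see [Deville-Godefroy-Zizler93, Section I.5].

## 2. A primal condition for the rule

Fix an operator $A:X\to Y$, a function $f$ on $Y$, and $\bar x\in X$ such that $f$ is finite at $\bar y:=A\bar x$. Condition (2.1) below is a variant of the decoupling conditions quoted above. The proof works in $Y$ alone, so nothing is required of $X$.

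**Proposition 2.1.** *Let $Y$ be Asplund or $f$ convex. Let $x^*\in X^*$ and $\eta>0$. Assume that there are arbitrarily small $r>0$ such that*
$$\liminf_{n}\big(f(y_n)-\langle x^*,h_n\rangle\big)\ge f(\bar y)-\eta r\quad\text{whenever }\|h_n\|\le r,\ \|y_n-\bar y-Ah_n\|\to0.\tag{2.1}$$
*Then for every $\varepsilon>0$ there are $y\in Y$ and $y^*\in\partial_Ff(y)$ with $\|y-\bar y\|<\varepsilon$, $|f(y)-f(\bar y)|<\varepsilon$ and $\|A^*y^*-x^*\|<8\eta+\varepsilon$.*

*Proof.* We may assume that $\bar x=0$ and $f(0)=0$. Find $\rho\in(0,\varepsilon)$ such that $f>-\varepsilon$ on $\rho B_Y$. Then find $r$ satisfying (2.1), with $r\|A\|<\rho/2$ and $r\|x^*\|<\varepsilon/2$. For all large $k$ we have
$$f(y)+k\|y-Ah\|-\langle x^*,h\rangle\ge-2\eta r\qquad(\|y\|\le\rho,\ \|h\|\le r).\tag{2.2}$$
Indeed, a pair violating (2.2) satisfies $\|y-Ah\|\le2\varepsilon/k$, so a sequence of such pairs with $k\to\infty$ would contradict (2.1). Fix $k>4\varepsilon/\rho$ satisfying (2.2), and put
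$$g(y):=\inf\big\{k\|y-Ah\|-\langle x^*,h\rangle+8\eta\|h\|:\ \|h\|\le r\big\}.$$
This function is convex and $k$-Lipschitz, $g(0)\le0$, and $g\ge-\varepsilon/2$. Moreover, $f+g>0$ on $\rho S_Y$.

Fix $\sigma>0$ with $k\sigma<\eta r$ and $2\sigma\|A\|<\varepsilon$. Ekeland's principle yields $y_0\in\rho B_Y$, with $(f+g)(y_0)\le0$, which minimizes $f+g+\sigma\|\cdot-y_0\|$ on $\rho B_Y$. Then $\|y_0\|<\rho$ and $|f(y_0)|<\varepsilon$. By Proposition 1.2(a), there are $y^*\in\partial_Ff(y)$ and $v^*\in\partial g(y')$ such that
$$\|y\|<\varepsilon,\quad |f(y)|<\varepsilon,\quad \|y'-y_0\|<\sigma,\quad \|y^*+v^*\|<2\sigma .$$

Let $(h_n)$ be a minimizing sequence in the definition of $g(y')$. Using (2.2) at $(y_0,h_n)$, we get
$$8\eta\|h_n\|\le2\eta r+f(y_0)+g(y')+k\sigma+o(1)\le2\eta r+2k\sigma+o(1).$$
Hence $\|h_n\|\le r/2$ for large $n$. If $\|u\|\le r/2$, then $h_n+u$ is admissible in the definition of $g(y'+Au)$, and so
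$$\langle v^*,Au\rangle\le g(y'+Au)-g(y')\le-\langle x^*,u\rangle+8\eta\|u\|.$$
Thus $\|A^*v^*+x^*\|\le8\eta$, and therefore $\|A^*y^*-x^*\|<8\eta+\varepsilon$. □

**Proposition 2.2.** *If $A$ is onto, then every $x^*\in\partial_F(f\circ A)(\bar x)$ equals $A^*y^*$ for some $y^*\in\partial_Ff(\bar y)$. If $Y$ is Asplund or $f$ is convex, then $A$ obeys the rule for $f$ at $\bar x$ in each of the following cases:*

*(a) $f$ is uniformly continuous near $\bar y$;*

*(b) $f$ is continuous near $\bar y$ and $A$ is compact;*

*(c) $X/\ker A$ is reflexive, and either $f$ is convex or $A$ is compact;*

*(d) $A(X)$ is not closed, and $f$ is continuous at $\bar y$ and locally Lipschitz on $Y\setminus\{\bar y\}$.*

*Proof.* Assume again that $\bar x=0$ and $f(0)=0$. Let $x^*\in\partial_F(f\circ A)(0)$. As $f\circ A$ is constant along $\ker A$, the functional $x^*$ vanishes there. If $A$ is onto, then $x^*=A^*y^*$ for some $y^*$, and the open mapping theorem shows that $y^*\in\partial_Ff(0)$.

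Now fix $\eta>0$. For all small $r>0$ we have
$$f(Ah)-\langle x^*,h\rangle\ge-\tfrac\eta2\|h\|\qquad(\|h\|\le4r).\tag{2.3}$$
In cases (a)–(c) it suffices to verify (2.1). Let $(h_n)$ and $(y_n)$ be as there. We may assume that the lower limit is a limit, and pass to subsequences freely.

In case (a), $f(y_n)-f(Ah_n)\to0$, and (2.3) applies. The same is true in case (b), once we arrange that $(Ah_n)$ converges.

In case (c), we arrange that the classes of $h_n$ in $X/\ker A$ converge weakly to the class of some $h$ with $\|h\|\le2r$. Then $\langle x^*,h_n\rangle\to\langle x^*,h\rangle$ and $y_n\to Ah$ weakly. If $A$ is compact, then $y_n\to Ah$ in norm. Under either assumption, $\liminf f(y_n)\ge f(Ah)$, and (2.1) follows from (2.3).

Consider case (d). Let $\varepsilon>0$, and take $r$ so small that also $\|Ah\|<\varepsilon$ and $|f(Ah)|<\varepsilon$ on $4rB_X$. On this ball,
$$\varphi(h):=f(Ah)-\langle x^*,h\rangle+\eta\|h\|\ge0.$$
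Since $A(X)$ is not closed, there are $h_n$ with $\operatorname{dist}(h_n,\ker A)=2r$, $\|h_n\|<3r$ and $Ah_n\to0$. Changing signs, we may assume that $\langle x^*,h_n\rangle\ge0$. So $\varphi(h_n)\le4\eta r$ for some $n$.

Ekeland's principle gives $h$, with $\|h-h_n\|\le r$, which minimizes $\varphi+4\eta\|\cdot-h\|$ on $4rB_X$. Then $\|h\|<4r$, $Ah\ne0$, and
$$f(Ah+Au)-\langle x^*,u\rangle\ge f(Ah)-5\eta\|u\|\quad\text{for all small }u.$$
As $f$ is Lipschitz near $Ah$, condition (2.1) holds at the point $h$, with $5\eta$ in place of $\eta$. Proposition 2.1 provides $y^*\in\partial_Ff(y)$ with $\|y\|<2\varepsilon$, $|f(y)|<2\varepsilon$ and $\|A^*y^*-x^*\|<40\eta+\varepsilon$. Since $\eta$ and $\varepsilon$ were arbitrary, we are done. □

## 3. Test functions associated with an operator

We now construct functions violating the rule. Recall that $A:X\to Y$ fails to be onto if and only if
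$$\text{there are }u_n^*\in S_{Y^*}\text{ with }\|A^*u_n^*\|\to0.\tag{3.1}$$
The first construction adapts the usual test for the Asplund property, the negative of a nowhere differentiable norm.

**Proposition 3.1.** *If $A$ is not onto and $Y$ is not Asplund, then there is a locally Lipschitz function $f$ on $Y$ which vanishes on $A(B_X)$ and is nowhere Fréchet subdifferentiable.*

*Proof.* Let $p$ be the norm from Proposition 1.2(c). Put $d:=\operatorname{dist}(\cdot,A(B_X))$ and $f:=-(1+p)d$. Assume that $\partial_Ff(y)\neq\emptyset$, and write $\Delta\psi(h):=\psi(y+h)+\psi(y-h)-2\psi(y)$. Then $\Delta f(h)\ge-o(\|h\|)$, while
$$-\Delta f(h)=(1+p(y))\,\Delta d(h)+d(y)\,\Delta p(h)+O(\|h\|^2).$$
By convexity, $\Delta d\ge0$ and $\Delta p\ge0$. Hence both $\Delta d(h)$ and $d(y)\Delta p(h)$ are $o(\|h\|)$.

If $d(y)>0$, this means that $p$ is Fréchet differentiable at $y$, which is false. If $d(y)=0$, then (3.1) and the estimate
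$$\Delta d(h)\ge d(y+h)\ge\langle u_n^*,h\rangle-2\|A^*u_n^*\|$$
give $\sup_{\|h\|=t}\Delta d(h)\ge t$ for all $t>0$. This is again a contradiction. □

Weak\* null sequences are a familiar source of counterexamples. We need a path in place of the sequence $(e_n)$ from the Prologue.

**Lemma 3.2.** *Let $Y$ be Asplund, let $A$ be non-compact, and let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces of $X^*$. Then there are $\kappa>0$ and a Lipschitz path $\gamma:[1,\infty)\to B_{Y^*}$ such that $\gamma(t)\to0$ weak\* as $t\to\infty$, and*
$$\operatorname{dist}(A^*\gamma(t),E_n)>\kappa\qquad(n\le t\le n+1).$$

*Proof.* By Schauder's theorem, some sequence in $B_{Y^*}$ has a separated image under $A^*$. Take halved differences of a weak\* convergent subsequence. We obtain $\theta>0$ and a weak\* null sequence $(v_n^*)$ in $B_{Y^*}$ with $\|A^*v_n^*\|\ge3\theta$.

If $G\subset X^*$ is a finite-dimensional subspace, then $\operatorname{dist}(A^*v_n^*,G)>\theta$ for large $n$. Otherwise, along a subsequence, $\|A^*v_n^*-g_n\|\le\theta$ with $g_n\in G$ and $g_n\to g$. Weak\* lower semicontinuity of the norm would give $\|g\|\le\theta$, whence $3\theta\le2\theta$.

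Passing to a subsequence, we may thus assume that
$$\operatorname{dist}\big(A^*v_n^*,\ E_n+\operatorname{span}\{A^*v_k^*:k<n\}\big)>\theta\qquad(n\in\mathbb N).$$
Put $\gamma(n+s):=(1-s)v_n^*+sv_{n+1}^*$ for $0\le s\le1$. The distance from $A^*\gamma(n+s)$ to $E_n$ is at least $\max\{s\theta,(1-s)\theta-s\|A\|\}$, and this has a positive minimum on $[0,1]$. □

We put $\gamma(t):=\gamma(1)$ for $t<1$, and $\gamma(\infty):=0$. Then $(t,y)\mapsto\langle\gamma(t),y\rangle$ is continuous on $(0,\infty]\times Y$, because $\gamma$ is bounded and weak\* continuous.

**Proposition 3.3.** *If $Y$ is Asplund and $A$ is neither onto nor compact, then there are $\kappa>0$ and a continuous function $f:Y\to\mathbb R$, vanishing on $A(B_X)$, such that $\|A^*y^*\|\ge\kappa$ whenever $y\in Y$ and $y^*\in\partial_Ff(y)$.*

*Proof.* The range of $A$ may be dense, so there may be no transversal coordinate like the one in the Prologue. We replace it by a "stopping time".

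By (3.1), there are $z_k^*\in Y^*$ with $\|A^*z_k^*\|\le1$ and $\|z_k^*\|\to\infty$. The closed, convex and symmetric set
$$C:=\{y\in Y:\ |\langle z_k^*,y\rangle|\le1\text{ for all }k\}$$
contains $A(B_X)$ and has empty interior. Define
$$P(t,y):=\sum_{k=1}^\infty(t-k)^+\big(|\langle z_k^*,y\rangle|-1\big)^+\qquad(t\ge1,\ y\in Y).$$
For $y\notin C$, the function $P(\cdot,y)$ is zero up to some integer, and then increases strictly and continuously to $+\infty$. Let $\tau(y)$ be the solution of $P(t,y)=1$. For $y\in C$, put $\tau(y):=\infty$. The sets $\{\tau>t\}=\{P(t,\cdot)<1\}$ and $\{\tau<t\}=\{P(t,\cdot)>1\}$ are open, so $\tau$ is continuous.

Apply Lemma 3.2 with $E_n:=\operatorname{span}\{A^*z_k^*:k\le n\}$, and put
$$f(y):=\langle\gamma(\tau(y)),y\rangle .$$
This function is continuous and vanishes on $C$.

Let $y\notin C$, say $n\le\tau(y)\le n+1$. By the lemma, there is $x\in B_X$, annihilated by $E_n$, with $\langle\gamma(\tau(y)),Ax\rangle=-\kappa$. Only the indices $k\le n$ contribute to $P(\tau(y),\cdot)$. Hence $\tau$ is constant on the line $y+\mathbb RAx$, and
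$$f(y+tAx)=f(y)-\kappa t\qquad(t\in\mathbb R).\tag{3.2}$$

Finally, let $y\in Y$ be arbitrary, let $y^*\in\partial_Ff(y)$, and let $\delta>0$. Choose $y_j\notin C$ with $y_j\to y$, and the corresponding vectors $x_j$ from (3.2). For a fixed small $t>0$ and all large $j$,
$$f(y_j)-\kappa t\ge f(y)+\langle y^*,y_j-y+tAx_j\rangle-\delta\|y_j-y+tAx_j\|.\tag{3.3}$$
Letting $j\to\infty$, we get $\kappa\le\|A^*y^*\|+\delta\|A\|$. It remains to let $\delta\downarrow0$. □

When the range is closed, the singularities can be concentrated at one point.

**Proposition 3.4.** *Let $Y$ be Asplund, and let $R:=A(X)$ be closed, infinite-dimensional and different from $Y$. Then there is a continuous $f:Y\to\mathbb R$, locally Lipschitz on $Y\setminus\{0\}$ and equal to the norm on $R$, such that*
$$\inf\{\|A^*y^*\|:\ y\in Y,\ y^*\in\partial_Ff(y)\}>0.$$

*Proof.* By the open mapping theorem, it suffices to bound $\|y^*|_R\|$ from below. Apply Lemma 3.2 to the inclusion $R\to Y$, with $E_n:=\{0\}$. Put $d:=\operatorname{dist}(\cdot,R)$ and, with $1/0:=\infty$,
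$$\psi(y):=2\|y\|-4d(y)-\frac3\kappa\big|\langle\gamma(1/d(y)),y\rangle\big|,\qquad f:=\min\{\|\cdot\|,\psi\}.$$
The function $\psi$ is continuous, is locally Lipschitz off $R$, and equals $2\|\cdot\|$ on $R$. So $f=\|\cdot\|$ near every point of $R\setminus\{0\}$, and $f$ has the stated regularity.

For $y\notin R$, choose $x\in B_R$ such that $\langle\gamma(1/d(y)),x\rangle=\pm\kappa$, with the sign of $\langle\gamma(1/d(y)),y\rangle$. As $d(y+tx)=d(y)$, we have
$$f(y+tx)\le\psi(y+tx)\le\psi(y)-t\qquad(t>0).\tag{3.4}$$
Now let $y^*\in\partial_Ff(y)$. There are three cases.

- If $y\ne0$ and $f(y)=\psi(y)$, then $y\notin R$, and (3.4) gives $\|y^*|_R\|\ge1$.
- If $y=0$, apply (3.4) at points $y_j\notin R$ tending to $0$, and pass to the limit as in (3.3). Again $\|y^*|_R\|\ge1$.
- If $\|y\|<\psi(y)$, then $y^*$ is a subgradient of the norm at $y$, and $4d(y)<\|y\|$. Testing $y^*$ at a vector $x\in R$ with $\|y-x\|<\|y\|/4$ gives $\|y^*|_R\|\ge3/5$. □

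We turn to convex functions. The triangular system in the next proof is the classical one of [James64].

**Proposition 3.5.** *If $A$ is neither onto nor weakly compact, then it violates the rule for the indicator function of some closed convex cone.*

*Proof.* Fix $y_0\notin A(X)$. By Gantmacher's theorem, there are $x^{**}\in X^{**}$ and $\theta>0$ with $\|x^{**}\|<1$ and $\operatorname{dist}(A^{**}x^{**},Y)>\theta$. We proceed by induction. Choose $y_n^*\in B_{Y^*}$ vanishing at $y_0,Ax_1,\dots,Ax_{n-1}$, with $\langle A^{**}x^{**},y_n^*\rangle=\theta$. Then use Helly's theorem to choose $x_n\in B_X$ which agrees with $x^{**}$ on $A^*y_1^*,\dots,A^*y_n^*$. Thus
$$\langle y_k^*,Ax_n\rangle=\theta\quad(k\le n),\qquad\langle y_k^*,Ax_n\rangle=0\quad(k>n).\tag{3.5}$$
Put $v_n:=Ax_n+y_0/n$ and
$$K:=\Big\{\sum a_nv_n:\ a\in\ell_1,\ a\ge0\Big\}.$$

We check that $K$ is closed. Assume that $\sum_na_n^jv_n$ converges as $j\to\infty$. By (3.5), the sequences of tails $\big(\sum_{n\ge k}a_n^j\big)_k$ converge in $c_0$, say to $b$. Put $a_n:=b_n-b_{n+1}\ge0$. Then $a^j\to a$ coordinatewise and $\|a^j\|_1\to b_1=\|a\|_1$. Hence $a^j\to a$ in $\ell_1$, and the limit is $\sum a_nv_n\in K$.

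Since $\sum a_nv_n=A\big(\sum a_nx_n\big)+\big(\sum a_n/n\big)y_0$, we have $K\cap A(X)=\{0\}$. So $\iota_K\circ A=\iota_{\ker A}$, and $x^*:=A^*y_1^*$ is a subgradient of this function at $0$. On the other hand, any subgradient $y^*$ of $\iota_K$, at any point, is non-positive on $K$. Therefore
$$\|x^*-A^*y^*\|\ge\langle x^*-A^*y^*,x_n\rangle\ge\theta+\langle y^*,y_0\rangle/n\longrightarrow\theta.\qquad\square$$

**Proposition 3.6.** *If weakly compact operators $A_i:X\to Y_i$, $i=1,\dots,m$, obey the rule for convex functions, then $X/\bigcap_i\ker A_i$ is reflexive.*

*Proof.* Let $q$ be the quotient map, and assume that $q(X)$ is not reflexive. Choose $x^{**}$ with $q^{**}x^{**}\notin q(X)$. By weak compactness, $v_i:=A_i^{**}x^{**}\in Y_i$. Put $f_i:=\iota_{\mathbb Rv_i}$.

Then $\sum f_i\circ A_i=\iota_E$, where $E$ is a subspace and $q(E)$ is finite-dimensional. Since $q^{**}x^{**}\notin q(E)$, there is $x^*\in E^\perp=\partial\iota_E(0)$ with $\langle x^{**},x^*\rangle=1$. Every subgradient $y_i^*$ of $f_i$ vanishes at $v_i$. Hence $\langle x^{**},x^*-\sum A_i^*y_i^*\rangle=1$, and the rule fails. □

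## 4. Main results

Surjective operators obey the rule for all functions, by Proposition 2.2. The remaining operators are classified as follows.

**Theorem 4.1.** *Let $A:X\to Y$ be a non-surjective operator between Banach spaces. Then $A$ obeys the rule*

*(i) for locally Lipschitz functions if and only if $Y$ is Asplund;*

*(ii) for continuous real-valued functions if and only if $Y$ is Asplund and $A$ is compact;*

*(iii) for convex lower semicontinuous functions if and only if $X/\ker A$ is reflexive;*

*(iv) for all lower semicontinuous functions if and only if $Y$ is Asplund, $A$ is compact and $X/\ker A$ is reflexive.*

*Proof.* Sufficiency is contained in Proposition 2.2(a)–(c).

The functions in Propositions 3.1 and 3.3 satisfy $0\in\partial_F(f\circ A)(0)$, so they violate the rule. This proves necessity in (i) and (ii). In (iii), the operator is weakly compact by Proposition 3.5, and then Proposition 3.6 applies. Necessity in (iv) follows from (ii) and (iii). □

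In particular, *an operator obeys the rule for all lower semicontinuous functions as soon as it does so for the continuous ones and for the convex ones.*

The next theorem shows what happens when the Lipschitz assumption is dropped at the reference point only.

**Theorem 4.2.** *Let $Y$ be Asplund, let $A:X\to Y$ be a non-surjective operator, and let $\bar x\in X$. The following are equivalent:*

*(i) $A$ obeys the rule at $\bar x$ for every continuous $f:Y\to\mathbb R$ which is locally Lipschitz on $Y\setminus\{A\bar x\}$;*

*(ii) $A(X)$ is either finite-dimensional or not closed.*

*Proof.* That (ii) implies (i) follows from Proposition 2.2(b) and (d). If (ii) fails, a translate of the function from Proposition 3.4 violates (i). □

Thus the inclusion $\ell_2\to\ell_4$ tolerates an isolated singularity, whereas the inclusion of a hyperplane into $\ell_2$ does not.

**Corollary 4.3.** *Let $\Omega\subset\mathbb R^d$, $d\ge3$, be non-empty, open and bounded, and let $1\le q\le 2d/(d-2)$. The embedding $H_0^1(\Omega)\to L^q(\Omega)$ always obeys the rule for convex functions. It obeys it for locally Lipschitz functions exactly when $q>1$. It obeys it for continuous, or for all, functions exactly when $1<q<2d/(d-2)$.*

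*Proof.* The embedding is not onto, its domain is reflexive, and it is compact exactly for $q<2d/(d-2)$. The space $L^q(\Omega)$ is Asplund exactly for $q>1$. □

Likewise, the embedding $W^{1,1}(0,1)\to L^2(0,1)$ obeys the rule for continuous functions but not for convex ones.

We pass to systems $A_i:X\to Y_i$, $i=1,\dots,m$. Call an index $i$ *free* if $A_i$ maps $\bigcap_{j\ne i}\ker A_j$ onto $Y_i$, and *tied* otherwise. An empty intersection is understood to be $X$.

**Theorem 4.4.** *Let $I$ be the set of tied indices of a finite system of operators $A_i:X\to Y_i$ between Banach spaces, and put $N:=\bigcap_{i\in I}\ker A_i$.*

*(i) The system obeys the rule for convex lower semicontinuous functions if and only if $X/N$ is reflexive.*

*(ii) It obeys the rule for all lower semicontinuous functions if and only if $X/N$ is reflexive and, for every $i\in I$, the operator $A_i$ is compact and the space $Y_i$ is Asplund.*

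*Proof. Sufficiency.* Let $J$ be the set of free indices. For $L=I,J$, put $A_L:=(A_i)_{i\in L}$ and $\varphi_L(y):=\sum_{i\in L}f_i(y_i)$. Let $g:=\varphi_I\circ A_I+\varphi_J\circ A_J$ and $x^*\in\partial_Fg(\bar x)$.

The operator $A_J$ maps $N$ onto $\prod_{j\in J}Y_j$, and $A_I$ vanishes on $N$. The first assertion of Proposition 2.2, applied to $A_J|_N$, gives $y_J^*\in\partial_F\varphi_J(A_J\bar x)$ such that $\xi:=x^*-A_J^*y_J^*$ vanishes on $N$.

By the open mapping theorem, there is $c>0$ such that every $h\in X$ can be written as $h=n+u$, with $n\in N$, $A_Ju=0$ and $\|u\|\le c\|h\|$. Then
$$\varphi_I(A_I(\bar x+h))-\varphi_I(A_I\bar x)-\langle\xi,h\rangle=g(\bar x+u)-g(\bar x)-\langle x^*,u\rangle\ge-o(\|h\|).$$
So $\xi\in\partial_F(\varphi_I\circ A_I)(\bar x)$. Now apply Proposition 2.2(c) to $A_I$ and $\varphi_I$, recalling that finite products of Asplund spaces are Asplund. The components of a subgradient of $\varphi_L$ are subgradients of the $f_i$. Lower semicontinuity turns the closeness of the values of $\varphi_I$ into that of each $f_i$. This proves the rule.

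*Necessity.* We treat (i), and indicate the changes for (ii) in brackets. By Theorem 4.1 we may assume that $m\ge2$. Let the index $1$, say, be tied. Put
$$A:=A_1,\qquad T:=(A_2,\dots,A_m):X\to Z:=Y_2\times\cdots\times Y_m,\qquad M:=\ker T.$$
We shall prove that $A$ is weakly compact [that $A$ is compact and $Y_1$ is Asplund].

*Step 1.* Let $W=W_2\times\cdots\times W_m$ be a product of closed subspaces, and put $X_W:=T^{-1}(W)$. Then $A|_{X_W}$ obeys the rule for convex [all] functions.

Indeed, any continuous linear extension of a subgradient of $f\circ A|_{X_W}$ is a subgradient of $f\circ A+\sum_{j\ge2}\iota_{W_j}\circ A_j$. Apply the rule to this sum and restrict to $X_W$. The terms with $j\ge2$ disappear, since $y_j^*\in W_j^\perp$.

By Theorem 4.1, therefore,
$$A|_{X_W}\text{ is onto }Y_1\text{, or it is weakly compact [compact, with }Y_1\text{ Asplund].}\tag{4.1}$$
For $W=\{0\}$, that is, for $A|_M$, the second alternative holds, because $1$ is tied.

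From now on, assume that $A$ is not weakly compact [not compact]. Then $Y_1$ is not reflexive [not finite-dimensional]. A weakly compact [compact] operator can have closed range only if that range is reflexive [finite-dimensional]. Hence $A(M)$ is not a closed subspace of finite codimension in $Y_1$.

*Step 2.* For every closed subspace $G\subset Z^*$ of finite codimension and every $\delta>0$, there are $u^*\in S_{Y_1^*}$ and $w^*\in G$ with $\|A^*u^*-T^*w^*\|<\delta$.

To see this, apply the rule with $f_1:=0$ and $f_j:=\iota_{\{0\}}$ for $j\ge2$. It shows that $M^\perp$ is the norm closure of $T^*(Z^*)$. So $H:=\overline{T^*(G)}$ has finite codimension in $M^\perp$.

If our claim were false, the operator $u^*\mapsto A^*u^*+H$ from $Y_1^*$ to $X^*/H$ would be bounded below. Compose it with the quotient map $X^*/H\to X^*/M^\perp=M^*$, whose kernel is finite-dimensional. The composition is $(A|_M)^*$, which would thus have closed range and finite-dimensional kernel. By the closed range theorem, $A(M)$ would be closed and of finite codimension, contrary to Step 1.

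*Step 3.* We construct $u_n^*\in S_{Y_1^*}$, $w_n^*=(w_{n,j}^*)_{j\ge2}\in Z^*$ and $x_n\in B_X$ such that
$$\|A^*u_n^*-T^*w_n^*\|<1/n,\qquad\langle w_{k,j}^*,A_jx_n\rangle=0\quad\text{for all }k,n,j,\tag{4.2}$$
and such that $\{Ax_n\}$ is not relatively weakly compact [not relatively compact]. At stage $n$, Step 2 provides $u_n^*$ and $w_n^*$ such that each $w_{n,j}^*$ vanishes at $A_jx_1,\dots,A_jx_{n-1}$. It remains to choose $x_n$.

In case (i), fix $x^{**}$ and $\theta$ in advance, as in the proof of Proposition 3.5. Require in addition that $\langle A_j^{**}x^{**},w_{n,j}^*\rangle=0$ for all $j$, which Step 2 permits. Choose $y_n^*$ and $x_n$ as in that proof, omitting $y_0$, and make $x_n$ agree with $x^{**}$ also on the functionals $A_j^*w_{k,j}^*$, $k\le n$. Then (4.2) and (3.5) hold. A weak cluster point $y$ of $(Ax_n)$ would satisfy $\langle y_k^*,y\rangle=\theta$ for all $k$. It would also lie in the closed span of the $Ax_n$, on which $y_k^*\to0$ pointwise. So there is no such point.

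In case (ii), there is $\theta>0$ such that $\|A|_{X'}\|>\theta$ for every closed subspace $X'$ of finite codimension. Indeed, $\|A|_{X'}\|\le\theta$ implies $A^*(B_{Y_1^*})\subset X'^\perp+\theta B_{X^*}$, and if this happened for every $\theta$, then $A^*$ would be compact. Choose $x_n\in B_X$, with $\|Ax_n\|>\theta$, which is annihilated by the functionals $A_j^*w_{k,j}^*$, $k\le n$, and $A^*y_k^*$, $k<n$. Here $y_k^*\in S_{Y_1^*}$ attains its norm at $Ax_k$. Then (4.2) holds, and $\|Ax_k-Ax_n\|>\theta$ for $k<n$.

*Step 4.* Put $W_j:=\bigcap_k\ker w_{k,j}^*$. By (4.2), all $x_n$ lie in $X_W$, so $A|_{X_W}$ is not weakly compact [not compact]. Also $\|A^*u_n^*|_{X_W}\|<1/n$, so $A|_{X_W}$ is not onto. This contradicts (4.1).

We have proved that every tied operator is weakly compact [compact, with Asplund target]. Taking $f_j:=0$ for the free indices, we see that the tied operators alone obey the rule for convex functions. By Proposition 3.6, $X/N$ is reflexive. □

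For two identity operators, part (ii) recovers the failure of the sum rule in infinite dimensions from [Vanderwerff-Zhu98]. The next corollary shows how little the two summands need to interact for the rule to fail.

**Corollary 4.5.** *(a) Let $0\ne z^*\in X^*$. The pair $(\operatorname{id}_X,z^*)$ obeys the rule for convex functions if and only if $X$ is reflexive, and for all functions if and only if $\dim X<\infty$.*

*(b) Let $P_i:H\to H_i$, $i=1,2$, be the orthogonal projections of a Hilbert space onto closed infinite-dimensional subspaces. The pair $(P_1,P_2)$ obeys the rule for all functions if and only if $H_1\cap H_2=\{0\}$ and $H_1+H_2$ is closed.*

*Proof.* In (a), the index of the identity is tied, so $N=\{0\}$ and Theorem 4.4 applies.

In (b), neither projection is compact, so the rule holds exactly when both indices are free. This means that $(P_1,P_2)$ maps $H$ onto $H_1\times H_2$. Equivalently, its adjoint $(u,v)\mapsto u+v$ is bounded below. □

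**Remark 4.6.** For $m\ge2$ we have treated only the classes of convex and of all lower semicontinuous functions. We do not know a description of the systems that obey the rule for continuous functions.

## References

[Borwein-Zhu05] J.M. Borwein, Q.J. Zhu, *Techniques of Variational Analysis*, Springer, 2005.

[Deville-Godefroy-Zizler93] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[Diestel84] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, 1984.

[Fabian89] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolinae **30** (1989), 51–56.

[Fabian-Ioffe15] M. Fabian, A. Ioffe, *Separable reductions and rich families in theory of Fréchet subdifferentials*, Preprint No. 83-2015, Institute of Mathematics, Czech Academy of Sciences.

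[Fabian-Kruger-Mehlitz24] M. Fabian, A.Y. Kruger, P. Mehlitz, *Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited*, J. Math. Anal. Appl. **532** (2024).

[Fitzpatrick-Simons01] S.P. Fitzpatrick, S. Simons, *The conjugates, compositions and marginals of convex functions*, J. Convex Anal. **8** (2001), 423–446.

[James64] R.C. James, *Weak compactness and reflexivity*, Israel J. Math. **2** (1964), 101–119.

[Lassonde19] M. Lassonde, *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.

[Mordukhovich06] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. 1, Springer, 2006.

[Thibault97] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. **35** (1997), 1434–1444.

[Vanderwerff-Zhu98] J. Vanderwerff, Q.J. Zhu, *A limiting example for the local "fuzzy" sum rule in nonsmooth analysis*, Proc. Amer. Math. Soc. **126** (1998), 2691–2697.
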